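# Steering from Hidden Quotients: Minimax Rates without Observed Nuisance Supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Nuisance features bias steering vectors estimated from contrast pairs. Nguyen et al. (2026) remove this bias by quotient least squares (QLS), provided that the active nuisance support of every pair is observed. We drop that assumption. For any coactivation law and any partial annotation of the supports, we characterize identifiability and prove an error bound that contains the QLS bound as the case of exact annotations. Our main result is the minimax rate with no annotations. Take a restricted-isometry dictionary of $p\le d^{O(1)}$ features in $\mathbb R^d$, with about $s\le d^{1-\Omega(1)}$ active per pair. For $\log p\lesssim m\le\exp(d^c)$ pairs and noise level $\sigma$, the optimal error has order

$$\sigma\sqrt{\frac dm}+\frac{\sigma s}{\sqrt d}\,\psi\Big(\frac{ms^2}{pd}\Big),\qquad \psi(\tau)=\begin{cases}\sqrt{\log(e/\tau)},&\tau<1,\\ 1/\sqrt{\log(e\tau)},&\tau\ge1.\end{cases}$$

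A polynomial-time estimator attains it. In particular, the observed-support rate survives without the supports exactly when $m\lesssim d^2/(s^2\log(ep/d))$.

## 1 Introduction

A steering vector is usually an average of activation differences between prompts that show a behavior and prompts that do not. Any other feature that differs systematically between the prompts enters this average too.

Nguyen et al. (2026) project each difference away from its own active nuisance span and solve least squares. If $\mathcal I_c$ is the mean projector, their main upper bound on the error is

$$C\sigma\sqrt{\frac{\operatorname{tr}(\mathcal I_c^{-1})+\|\mathcal I_c^{-1}\|\log(1/\delta)}{m}}.\tag{1}$$

This needs the active span of each pair, a requirement that heads their list of limitations. Estimating the spans first does not resolve the difficulty. A feature below the noise level cannot be detected in one pair, yet its contribution does not average out.

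We determine the cost of not knowing the supports. For general laws, we give an exact identifiability criterion and extend (1) by a term involving the conditional entropy of the supports. For sparse features in superposition, we prove upper and lower bounds that agree up to constants, including all logarithmic factors. The resulting rate has three phases, one of which appears only when features greatly outnumber dimensions.

## 2 Related Work

Contrastive steering was developed by Turner et al. (2023) and Rimsky et al. (2024). The superposition picture of Elhage et al. (2022) motivates dictionaries with $p\gg d$. We use the model of Nguyen et al. (2026). Their only positive result for unobserved supports is an identification identity across several environments. We obtain rates in a single environment.

Mean-shift contamination is the closest statistical problem. In one dimension, with a fraction $\rho\le1/4$ of shifted points, Kotekal and Gao (2025) prove that the minimax error is $\sigma/\sqrt m$ for $m\rho^2\le1$ and $\sigma\rho/\sqrt{\log(em\rho^2)}$ otherwise. Our formula for an orthonormal dictionary is $\sqrt d$ times theirs, and we claim no new rate in that case. Multivariate results (Collier and Dalalyan, 2019; Diakonikolas et al., 2025, 2026) require most samples to be unshifted. Here every pair may be shifted. Cellwise contamination (Alqallaf et al., 2009; Liu et al., 2021) also affects every sample, but acts along coordinate axes. To our knowledge, the overcomplete rate and the general identifiability criterion are new.

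Several ingredients are borrowed. Selecting a support by the agreement of nested estimates appears in secure state estimation (Chong et al., 2015), and we use the covariance identity of Hausman (1978). We also use deconvolution kernels (Stefanski and Carroll, 1990), the Dantzig selector (Candès and Tao, 2007), and correction of a pilot mean by an estimated average shift (Collier and Dalalyan, 2019). Our correction combines thresholding, as in Collier et al. (2017), with Fourier statistics, as in Jin and Cai (2007). Sample cloning and moment matching are standard in functional estimation (Cai and Low, 2011), and the lower bound ends with a van Trees argument (Gill and Levit, 1995). The new work lies in controlling interference among $p\gg d$ features that share $d$ noise coordinates.

## 3 Problem Setup

Let $\Gamma=[\gamma_1,\dots,\gamma_p]\in\mathbb R^{d\times p}$ be a known dictionary with Gram matrix $G=\Gamma^\top\Gamma$. For $S\subseteq[p]$, let $U_S$ be the span of the columns of $\Gamma_S$, and let $P_S$ project onto $U_S^\perp$. The activation differences are

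$$Y_i=\beta+u_i+\xi_i,\qquad u_i\in U_{S_i},\qquad i=1,\dots,m.\tag{2}$$

We make three assumptions. First, we observe $Y_i$ and a finite-valued *annotation* $Z_i$, where the pairs $(Z_i,S_i)$ are i.i.d. with law $\Pi$. Observed supports correspond to $Z=S$, and hidden supports to constant $Z$. Second, the nuisances are arbitrary within their spans. They may be random and depend on all supports. Third, the $\xi_i$ are i.i.d. $N(0,\sigma^2I_d)$, independent of annotations, supports and nuisances.

Unmarked norms are Euclidean or operator norms. We bound $\|\hat\beta-\beta\|$, which controls the direction through $\sin\angle(\hat\beta,\beta)\le\|\hat\beta-\beta\|/\|\beta\|$.

A *self-coupling* $\pi$ is a law of $(Z,S,S')$ under which both $(Z,S)$ and $(Z,S')$ have law $\Pi$. Define the coupled information by

$$\mathcal I_\pi=\mathbb E_\pi P_{S\cup S'},\qquad \lambda_*=\min_\pi\lambda_{\min}(\mathcal I_\pi).\tag{3}$$

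The coupling $S'=S$ gives $\mathcal I_c=\mathbb EP_S$. It is the only self-coupling when $Z=S$.

The sharp rates need two more definitions. For $B\ge2$, call $\Gamma$ *$B$-regular* if its columns are unit vectors, $d\le p\le d^B$, and

$$\|\Gamma\|^2\le\frac{Bp}d,\qquad \|\Gamma_J^\top\Gamma_J-I\|\le(\log p)^B\sqrt{\frac{|J|}d}\quad\text{whenever }|J|\le d.\tag{4}$$

Orthonormal bases qualify. For fixed $B\ge5$, so do independent uniform unit vectors with probability tending to one as $d\to\infty$, by the usual Gaussian singular-value bounds and a union bound over $J$.

Call the support law *$s$-sparse* if $\Pr(j\in S)\le s/p$ for every $j$ and $\Pr(|S|>ts)\le2^{-t}$ for $t\ge6$. Dependence among features is allowed. Independent activation with probability $s/p$, for $s\ge1$, is one example. With $\psi$ as in the abstract, put

$$\tau=\frac{ms^2}{pd},\qquad \mathcal E_m=\sqrt{\frac dm}+\frac s{\sqrt d}\,\psi(\tau).\tag{5}$$

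## 4 Estimators

The general estimator is **List-QLS**. For a sequence of candidate supports $\mathbf T=(T_1,\dots,T_m)$, set $A_{\mathbf T}=\sum_iP_{T_i}$ and $\tilde\beta_{\mathbf T}=A_{\mathbf T}^\dagger\sum_iP_{T_i}Y_i$. Given a list $\mathcal T$ of sequences, return $\tilde\beta_{\hat{\mathbf T}}$, where

$$\hat{\mathbf T}\in\arg\min_{\mathbf T\in\mathcal T}\ \max_{\mathbf T'\in\mathcal T}\|\tilde\beta_{\mathbf T}-\tilde\beta_{\mathbf T\cup\mathbf T'}\|.\tag{6}$$

Unions are taken pair by pair, and an empty list returns zero. Section A.3 builds the list from $\Pi$ and the annotations.

The efficient estimator is **Blind-Steer**. It uses $\Gamma,\sigma,s,B$, but neither $\Pi$ nor annotations. Set

$$\ell=\log(mp),\quad L=4\sqrt\ell,\quad n_0=\lceil6ms/p+4\ell\rceil,\quad R=\lceil2B^2\rceil,$$

$$\epsilon=\sqrt{s/d},\qquad \Lambda=\sqrt{d/m}+s/\sqrt d,\qquad \zeta=\Lambda/\sqrt{\epsilon d}.$$

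Let $(t,\omega)=(1+2\psi(\tau),1)$ if $\tau<1$, and $(t,\omega)=(0,1/(2R\psi(\tau)))$ otherwise. Write $\operatorname{soft}_t(x)=\operatorname{sign}(x)(|x|-t)_+$ and, for $g\sim N(0,1)$, define

$$f(x)=\operatorname{soft}_t(x)-\sum_{l=1}^Rc_le^{l^2\omega^2/2}\sin(l\omega x),\qquad \eta(x)=\mathbb Ef(x+g).\tag{7}$$

The $c_l$ are determined by requiring $\eta^{(n)}(0)=0$ for $n\le2R$ (Lemma 6). This flatness suppresses interference between features.

Rescale the data so that $\sigma^2=1/3$. Draw independent $g_{i1},g_{i2},g_{i3}\sim N(0,I_d)$ with average $\bar g_i$, and set $Y_i^{(r)}=Y_i+g_{ir}-\bar g_i$. These three copies of $\beta+u_i$ carry independent standard Gaussian noises $\xi_i^{(r)}$. Scalar functions and medians below act coordinatewise.

1. **Remove large amplitudes.** Let $w_i$ minimize $\|w\|_1$ subject to $\|\Gamma^\top(Y_i^{(1)}-Y_1^{(1)}-\Gamma w)\|_\infty\le L$. Set $\hat a_i=\operatorname{soft}_{11L}(w_i-\operatorname{med}_{i'}w_{i'})$.
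2. **Form a pilot.** Let $\hat A_j$ index the $n_0$ largest of $|\hat a_{1j}|,\dots,|\hat a_{mj}|$, and let $\hat\alpha_j=m^{-1}\sum_{i\in\hat A_j}\hat a_{ij}$. Set $\hat\beta_0=m^{-1}\sum_iY_i^{(2)}-\Gamma\hat\alpha$. If $m<d/s$, return $\hat\beta_0$.
3. **Correct the bias.** Compute $\hat b=m^{-1}\sum_if\big(\Gamma^\top(Y_i^{(3)}-\Gamma\hat a_i-\hat\beta_0)\big)$. Return $\hat\beta=\hat\beta_0-\Gamma\operatorname{clip}(\hat b)$, where each coordinate is clipped to $[-\zeta,\zeta]$.

The computation consists of $m$ linear programs and polynomially many elementary operations.

## 5 Theory

### 5.1 Identifiability

With hidden supports, two explanations of the data may use different spans for the same pair.

**Theorem 1 (Coupling Criterion).** *Fix any $\Gamma$ and $\Pi$.*

*(i) If $\lambda_*=0$, there is a unit vector $v$ such that, for all $\beta$, $t$ and $m$, the targets $\beta$ and $\beta+tv$ give the same data law under suitable nuisances.*

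*(ii) If $\lambda_*>0$, there are estimators and a constant $C=C(\Gamma,\Pi)$ with*

$$\sup_{\beta,u}\Pr\big(\|\hat\beta-\beta\|>C\sigma/\sqrt{\log m}\big)\longrightarrow0\qquad(m\to\infty).$$

*Proof Sketch.* A singular coupling writes $v$ as a difference of admissible nuisances. Conversely, deconvolution locates the noiseless observations near translates of the nuisance spans. Strassen's theorem turns two distant fits into a coupling with too little information. See Section A.2.

For example, let one nonzero subspace be active with probability $\rho$, without annotations. Then $\lambda_*=(1-2\rho)_+$, whereas $\lambda_{\min}(\mathcal I_c)=1-\rho$.

### 5.2 General Sample Complexity

Call an annotation *ambiguous* if it is compatible with more than one support, and let $\alpha$ be the probability of ambiguity. Let $h$ be the lower $(1-\delta)$-quantile of $m^{-1}\sum_i\log(1/\Pi(S_i\mid Z_i))$. This is at most $H(S\mid Z)/\delta$, and it tends to the conditional entropy $H(S\mid Z)$ as $m\to\infty$.

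**Theorem 2 (List-QLS Upper Bound).** *Let $0\prec\mathcal J\preceq\mathcal I_\pi$ for every self-coupling $\pi$, and let $0<\delta<1/4$. Put $\lambda=\lambda_{\min}(\mathcal J)$ and $D=d\log(e/\lambda)+\log(1/\delta)$. There is an absolute $C$ such that, if $m\lambda\ge C\log(d/\delta)$ and $m\lambda^2\ge C\alpha D$, then with probability at least $1-4\delta$,*

$$\|\hat\beta-\beta\|\le C\sigma\sqrt{\frac{\operatorname{tr}(\mathcal J^{-1})+\|\mathcal J^{-1}\|\log(1/\delta)}m}+C\sigma\sqrt{\frac h\lambda\Big(1-\lambda+\frac Dm\Big)}.\tag{8}$$

*The second term can be omitted when $\alpha\le\lambda/2$.*

*Proof Sketch.* Transport duality gives a list of at most $e^{mh}$ sequences whose pairwise unions remain informative. At the true sequence, each difference in (6) is a centered Gaussian vector. See Section A.3.

Every identifiable law is covered, with $\mathcal J=\lambda_*I$. When $Z=S$, we have $\alpha=h=0$ and may take $\mathcal J=\mathcal I_c$. List-QLS is then QLS, and we recover (1) with its original sample-size condition. A singular $\mathcal I_c$ is handled by first projecting the model onto its range.

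### 5.3 Sharp Rates under Superposition

The next two theorems are our main result.

**Theorem 3 (Blind-Steer Upper Bound).** *Fix $B\ge2$ and $\delta\in(0,1)$. There are $c,C>0$, depending only on $B$ and $\delta$, with the following property. Let $\Gamma$ be $B$-regular, let the support law be $s$-sparse, and suppose*

$$d\ge C,\qquad 1\le s\le d^{1-1/B},\qquad C\log p\le m\le\exp(d^c).$$

*Then, for every target and all admissible nuisances, Blind-Steer satisfies $\|\hat\beta-\beta\|\le C\sigma\mathcal E_m$ with probability at least $1-\delta$.*

*Proof Sketch.* Step 1 leaves amplitudes of logarithmic size and a small remainder. Step 3 reduces the bias per active feature to $O(\psi(\tau))$. For inactive features, flatness of $\eta$ suppresses the low-order Hermite terms. The higher-order terms are nearly orthogonal across features, even though the features are linearly dependent. See Section A.4.

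**Theorem 4 (Hidden-Support Minimax Lower Bound).** *Let $\Gamma$ be $B$-regular with $d\ge C(B)$. Let features be active independently with probability $s/p\in(0,1/2]$, without annotations. For every $m\ge1$,*

$$\inf_{\hat\beta}\sup_{\beta,u}\Pr\big(\|\hat\beta-\beta\|\ge c(B)\,\sigma\mathcal E_m\big)\ge\frac13.$$

*Proof Sketch.* Give the features compound Poisson amplitudes. Perturb their jump laws so that, among the first $K$ moments, only the mean changes, and cancel this change by moving $\beta$. The Poisson structure bounds the joint Fisher information by high entrywise powers of $G$, which are well conditioned. A $d$-dimensional prior then makes the $p$ biases add coherently. See Section A.5.

### 5.4 Explicit Phase Diagram

**Corollary 5 (Three Phases).** *Assume the conditions of Theorem 3 with $\delta=1/4$, independent activation with probability $s/p$, and no annotations. Put*

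$$m_1=\frac{d^2}{s^2\log(ep/d)},\qquad m_2=\frac{pd}{s^2}.$$

*Up to constants depending on $B$, the minimax error at confidence $3/4$ is*

$$\begin{cases}\sigma\sqrt{d/m},&m\le m_1,\\[2pt] \sigma s\sqrt{\log(em_2/m)/d},&m_1\le m\le m_2,\\[2pt] \sigma s\big/\sqrt{d\log(em/m_2)},&m\ge m_2.\end{cases}$$

*With observed supports it is $\sigma\sqrt{d/m}$ throughout. The two rates agree if and only if $m=O(m_1)$. Moreover, for $s=1$, $p=d^3$, $m=d^2$ and fixed $\delta$, the entropy term in (8) dominates and has the minimax order.*

*Proof Sketch.* Compare the two terms in (5), and use (4) to show that $1-\lambda_*=O(s/d)$. See Section A.6.

Thus support labels improve the rate only beyond $m_1$ pairs. Past that point, additional unlabeled pairs reduce the worst-case error only logarithmically.

## 6 Limitations

The dictionary is known and the noise is isotropic Gaussian. Blind-Steer also needs $\sigma$ and $s$. Its guarantee is for fixed confidence and $m\le\exp(d^c)$. We have not optimized its constants or tested it on model activations.

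Theorems 1 and 2 allow arbitrary geometry but use the law $\Pi$, and their estimators are not computationally efficient. The entropy term in (8) is sharp in the stated example. It is not sharp for every law and sample size, since it does not vanish as $m\to\infty$.

## 7 Conclusion

Quotient steering does not require observed supports. Coupled information decides whether the target can be recovered (Theorem 1), and conditional entropy bounds the additional error (Theorem 2). For sparse features in superposition, the minimax cost is determined up to constants and attained in polynomial time (Theorems 3 and 4).

## A Full Proofs

### A.1 Standard Tools

**Gaussian concentration** (Wainwright, 2019). A $b$-Lipschitz function of a standard Gaussian vector exceeds its mean by more than $b\sqrt{2t}$ with probability at most $e^{-t}$. Hence $X\sim N(0,\Sigma)$ satisfies, with probability at least $1-e^{-t}$,

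$$\|X\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{2t\|\Sigma\|}.\tag{9}$$

**Chernoff bounds** (Tropp, 2012). Let $X$ be a sum of independent $d\times d$ matrices between $0$ and $bI$. If $\mathbb EX\succeq\mu I$, then $\Pr(\lambda_{\min}(X)\le\mu/2)\le de^{-\mu/(8b)}$. If $t\ge6\|\mathbb EX\|$, then $\Pr(\|X\|\ge t)\le d\,2^{-t/b}$.

**Strassen's theorem** (Strassen, 1965). Let $\mu,\mu'$ be laws on a finite set and let $F$ be a set of pairs. The least probability of $F$ under a coupling is $\max\{\mu(A)+\mu'(A')-1:A\times A'\subseteq F\}$.

**VC bound** (Wainwright, 2019). For the empirical measure $\mu_m$ of independent points and a class of sets of VC dimension $V$, $\mathbb E\sup_E|\mu_m(E)-\mathbb E\mu_m(E)|\le C\sqrt{V/m}$. The symmetrization proof does not require identical distributions.

We also record two consequences of our definitions. Condition (4) with $|J|=2$ gives $|G_{jl}|\le d^{-1/3}$ for $j\ne l$ and $d\ge C(B)$. By Gershgorin's theorem, the entrywise powers of $G$ satisfy

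$$\|G^{\circ n}\|\le1+pd^{-n/3}\le2\qquad(n\ge3B).\tag{10}$$

On each of $(0,1]$ and $[1,\infty)$, multiplying the argument by $x\ge1$ divides $\psi$ by at most $\sqrt{\log(ex)}$. Therefore

$$\psi(x\tau)\ge\psi(\tau)/\log(ex)\qquad(x\ge1).\tag{11}$$

### A.2 Coupling Criterion

*Proof of Theorem 1.* If $\lambda_*=0$, some self-coupling and unit vector $v$ satisfy $\mathbb E\|P_{S\cup S'}v\|^2=0$. Almost surely, $v=x-x'$ with $x\in U_S$ and $x'\in U_{S'}$. Draw independent copies from the coupling. The identity $\beta+tx=(\beta+tv)+tx'$ proves (i).

For (ii), take $\sigma=1$ and $a=\lambda_*/8$.

**Deconvolution.** Fix a probability density $\kappa$ on $\mathbb R^d$ with a smooth, compactly supported Fourier transform. The normalized square of the Fourier transform of an even bump function is one. Choose $r$ with $\int_{\|x\|>r}\kappa\le a/3$.

Define $K_t$ by $\hat K_t(y)=\hat\kappa(ty)e^{\|y\|^2/2}$. Its convolution with the standard Gaussian density is $\kappa_t=t^{-d}\kappa(\cdot/t)$. Since $\hat K_t$ is supported in a ball of radius $O(1/t)$,

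$$\|K_t\|_1\le C\sup_x(1+\|x\|^2)^d|K_t(x)|\le C\|(1-\nabla^2)^d\hat K_t\|_1\le e^{C_0/t^2}\qquad(t\le1).$$

For large $m$, take $t^2=4C_0/\log m$, so that $\|K_t\|_1\le m^{1/4}$.

For $b\in\mathbb R^d$ and $A\subseteq\operatorname{supp}\Pi$, define the tube

$$E(b,A)=\{(z,y):\|P_S(y-b)\|\le rt\text{ for some }(z,S)\in A\}.$$

On each of the finitely many slices in $z$, a tube is a union of boundedly many quadratic sublevel sets. The VC dimension of the tubes is therefore bounded independently of $t$. The class is also closed under translation in $y$.

Condition on annotations, supports and nuisances. Let $\hat\mu$ be the empirical measure of $(Z_i,Y_i)$ convolved in $y$ with $K_t$. Its mean $\mu$ is the empirical measure of $(Z_i,\beta+u_i)$ convolved with $\kappa_t$, so $\mu$ is a probability measure. Translation invariance and the VC bound give

$$\mathbb E\sup_E|\hat\mu(E)-\mu(E)|\le C\|K_t\|_1m^{-1/2}\le Cm^{-1/4}.$$

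With probability tending to one, uniformly in $\beta$ and $u$, this supremum is at most $a/3$ and each $A$ has empirical frequency at least $\Pi(A)-a/3$. We work on this event.

**The estimator.** Call $b$ feasible if $\hat\mu(E(b,A))\ge\Pi(A)-a$ for all $A$. Return a feasible point, or zero if there is none. The true $\beta$ is feasible, and every feasible $b$ satisfies $\mu(E(b,A))\ge\Pi(A)-2a$.

Let $v=\hat\beta-\beta$. Call $(S,S')$ far if $\|P_{S\cup S'}v\|>2rt$. Strassen's theorem, applied for each $z$, gives a self-coupling $\pi$ and sets $A,A'$ such that $\pi(\text{far})=\Pi(A)+\Pi(A')-1$, and $(S,S')$ is far whenever $(z,S)\in A$ and $(z,S')\in A'$.

By the triangle inequality, $E(\beta,A)$ and $E(\hat\beta,A')$ are disjoint. Their $\mu$-masses sum to at most one, so $\pi(\text{far})\le4a$. Thus

$$\lambda_*\|v\|^2\le\mathbb E_\pi\|P_{S\cup S'}v\|^2\le4r^2t^2+\tfrac12\lambda_*\|v\|^2,$$

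and $\|v\|^2\le8r^2t^2/\lambda_*$. ∎

### A.3 List-QLS Upper Bound

*Proof of Theorem 2.* **Rare ambiguity.** Suppose $\alpha\le\lambda/2$. Use the single sequence in which $T_i$ is the union of all supports compatible with $Z_i$. Then $P_{T_i}u_i=0$ and $\mathbb EP_{T_i}\succeq\mathcal I_c-\alpha I\succeq\mathcal J/2$. The matrices $\mathcal J^{-1/2}P_{T_i}\mathcal J^{-1/2}$ have norm at most $1/\lambda$, so Chernoff gives $A_{\mathbf T}\succeq m\mathcal J/4$ with probability at least $1-\delta$. Conditionally, the error is $N(0,\sigma^2A_{\mathbf T}^{-1})$, and (9) gives the first term of (8).

From now on, assume $\alpha>\lambda/2$.

**Dual potentials.** Fix a unit vector $v$ and an annotation $z$. Consider the transport problem from $\Pi(\cdot\mid z)$ to itself with symmetric cost $\|P_{S\cup S'}v\|^2$. Let $\phi_v(z,\cdot)$ be the sum of two optimal dual potentials. Linear programming duality gives, for supports compatible with $z$,

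$$\phi_v(z,S)+\phi_v(z,S')\le2\|P_{S\cup S'}v\|^2,\qquad \mathbb E\phi_v(Z,S)\ge v^\top\mathcal Jv.\tag{12}$$

Taking $S'=S$ shows $\phi_v\le1$. Replacing $\phi_v$ by $\max(\phi_v,-1)$ therefore preserves (12). For unambiguous $z$, we have $\phi_v=\|P_Sv\|^2\ge0$. Hence $\mathbb E\phi_v^2\le\mathbb E|\phi_v|\le\mathbb E\phi_v+2\alpha$.

**The list.** Let $\mathcal V$ be a $\lambda/16$-net of the unit sphere with at most $(33/\lambda)^d$ points. Let $\mathcal T$ consist of the sequences with $\prod_i\Pi(T_i\mid Z_i)\ge e^{-mh}$ and

$$\frac1m\sum_i\phi_v(Z_i,T_i)\ge\max\Big\{\frac{v^\top\mathcal Jv}2,\ 1-6(1-\lambda)-\frac{C_1D}m\Big\}\quad(v\in\mathcal V),\tag{13}$$

where $C_1$ is a large absolute constant. The first condition implies $|\mathcal T|\le e^{mh}$.

Consider the true sequence $\mathbf S$ and a fixed $v$. By Bernstein's inequality, the first lower bound in (13) fails with probability at most

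$$\exp\Big(-\frac{cm(\mathbb E\phi_v)^2}{\mathbb E\phi_v+\alpha}\Big)\le\exp\Big(-\frac{cm\lambda^2}{3\alpha}\Big).$$

The variable $1-\phi_v$ lies in $[0,2]$ and has mean at most $1-\lambda$. By Chernoff, the second lower bound fails with probability at most $2^{-C_1D/2}$. A union bound and the definition of $h$ give $\Pr(\mathbf S\in\mathcal T)\ge1-2\delta$. Condition on annotations and supports for which $\mathbf S\in\mathcal T$.

For $\mathbf T\in\mathcal T$, put $M=A_{\mathbf S\cup\mathbf T}/m$. By (12), $v^\top Mv$ is at least the right side of (13) on the net. Since $\|M-\mathcal J/2\|\le1$, passing to the sphere gives

$$M\succeq\frac{\mathcal J}2-\frac\lambda8I\succeq\frac{\mathcal J}4,\qquad \|I-M\|\le\min\Big\{1,\ 12(1-\lambda)+\frac{2C_1D}m\Big\}.\tag{14}$$

**Selection.** Let $W=\max_{\mathbf T\in\mathcal T}\|\tilde\beta_{\mathbf S}-\tilde\beta_{\mathbf S\cup\mathbf T}\|$. By (6), both $\tilde\beta_{\hat{\mathbf T}}$ and $\tilde\beta_{\mathbf S}$ lie within $W$ of $\tilde\beta_{\mathbf S\cup\hat{\mathbf T}}$. The error is thus at most $\|\tilde\beta_{\mathbf S}-\beta\|+2W$.

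Both $\tilde\beta_{\mathbf S}$ and $\tilde\beta_{\mathbf S\cup\mathbf T}$ eliminate all nuisance. Since $P_{S_i}P_{S_i\cup T_i}=P_{S_i\cup T_i}$, their cross-covariance is $\sigma^2A_{\mathbf S}^{-1}$. Their difference is centered Gaussian with covariance

$$\sigma^2(A_{\mathbf S\cup\mathbf T}^{-1}-A_{\mathbf S}^{-1})\preceq\frac{\sigma^2}m(M^{-1}-I).$$

By (14), $M^{-1}-I$ has trace at most $4\operatorname{tr}\mathcal J^{-1}$ and norm at most $4\|I-M\|/\lambda$. Apply (9) with $t=mh+\log(1/\delta)$ and take a union bound over $\mathcal T$. This bounds $W$ by the right side of (8). Finally, (14) with $\mathbf T=\mathbf S$ and (9) bound $\|\tilde\beta_{\mathbf S}-\beta\|$ by the first term. Each of these two steps fails with probability at most $\delta$. ∎

### A.4 Blind-Steer Upper Bound

Write $\psi=\psi(\tau)$. We use the Hermite identity $\eta^{(n)}(x)=\mathbb E[f(x+g)\mathrm{He}_n(g)]$, where $\mathbb E\,\mathrm{He}_n(g)^2=n!$.

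**Lemma 6 (Flat Correction).** *The coefficients in (7) exist and are unique. With $C=C(B)$,*

$$|\eta(x)-x|\le C\psi,\qquad |\eta'(x)|\le C,\qquad |\eta^{(2R+1)}(x)|\le C\log^R(e+\tau)\qquad(x\in\mathbb R).$$

*Moreover, $\operatorname{Lip}(f)\le C(1+\sqrt\tau)$, and $\operatorname{Var}f(x+g)\le C\tau\psi^2$ for $|x|\le1$.*

*Proof.* Let $\eta_0(x)=\mathbb E\operatorname{soft}_t(x+g)$. Then $\eta(x)=\eta_0(x)-\sum_lc_l\sin(l\omega x)$ is odd. The flatness conditions form the invertible Vandermonde system

$$\sum_{l=1}^Rc_ll^n=(-1)^{(n-1)/2}\omega^{-n}\eta_0^{(n)}(0),\qquad n=1,3,\dots,2R-1.$$

If $\tau\ge1$, then $\eta_0(x)=x$, so $|c_l|\le C/\omega\le C\psi$. This gives the three bounds on $\eta$. Also $\operatorname{Lip}(f)\le Ce^{R^2\omega^2/2}=C(e\tau)^{1/8}$. The variance is at most $\operatorname{Lip}(f)^2\le C\tau\psi^2$.

If $\tau<1$ and $|x|\le1$, the tail bound $\Pr(|g|>y)\le e^{-y^2/2}$ gives

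$$\mathbb E\operatorname{soft}_t(x+g)^2\le\mathbb E(|g|-2\psi)_+^2\le2e^{-2\psi^2}\le\tau^2.$$

By Cauchy–Schwarz, $|\eta_0^{(n)}(0)|\le\sqrt{n!}\,\tau$, so $|c_l|\le C\tau$. The variance is therefore at most $C\tau^2$. Further, $\operatorname{Lip}(f)\le C$, and $|\eta(x)-x|\le t+C\le C\psi$ for all $x$. The derivative bounds follow from $\eta^{(n)}(x)=\mathbb E[f'(x+g)\mathrm{He}_{n-1}(g)]$. ∎

*Proof of Theorem 3.* **Conventions.** Write $X\lessapprox Y$ for $X\le C\ell^CY$ with $C=C(B,\delta)$. We have $\epsilon\le d^{-1/(2B)}$ and, for large $d$, $\ell\le2d^c$. Choose $c$ small and $d$ large, so that each of the finitely many relations $X\lessapprox\epsilon^{1/4}Y$ below implies $X\le Y$.

Since $p^{-2}\le\tau\le m$, both $\psi$ and $1/\psi$ are $\lessapprox1$, and so $\Lambda\lessapprox\mathcal E_m$. A term that is $\lessapprox\epsilon^{1/4}\Lambda$ is thus at most $\mathcal E_m$. We call such terms *negligible*.

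Let $k=\lceil6s\ell\rceil$, and define two norms on $\mathbb R^p$:

$$\|x\|_{(k)}=\max_{|J|=k}\frac{\|x_J\|}{\sqrt k},\qquad \|x\|_*=\frac{\|x\|}{\sqrt k}+\frac{\|x\|_1}k.$$

Both are monotone in the absolute values of the coordinates, and $\|x\|_{(k)}\le\min(\|x\|_\infty,\|x\|_*)$. Any $k$ coordinates have $\ell_1$-norm at most $k\|x\|_{(k)}$. Every coordinate outside the $k$ largest has magnitude at most $\|x\|_{(k)}$.

Splitting $x$ into blocks $x_b$ of size $n$, in decreasing order of magnitude, gives $\sum_b\|x_b\|\le\|x\|+\|x\|_1/\sqrt n$. Apply (4) to blocks of size $d$, and then to the union of a block of size $k$ with a set $J$ of size $k$. This yields

$$\|\Gamma x\|\lessapprox\|x\|+\frac{\|x\|_1}{\sqrt d},\qquad \|(G-I)x\|_{(k)}\lessapprox\epsilon\|x\|_*.\tag{15}$$

Condition (4) also gives $\|\Gamma_J\|^2\le2$ for $|J|\le2k$.

**A good event.** Write $u_i=\Gamma a_i$, with $a_i$ the minimum-norm representation supported on $S_i$. Let $\bar\xi=m^{-1}\sum_i\xi_i^{(2)}$. With probability at least $1-\delta/2$, the following hold for all $i$ and $j$:

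$$|S_i|\le k,\qquad \#\{i:j\in S_i\}\le n_0,\qquad \|\Gamma^\top(\xi_i^{(1)}-\xi_1^{(1)})\|_\infty\le L,$$

$$\|\Gamma^\top\bar\xi\|_\infty\le L/\sqrt m,\qquad \|\bar\xi\|\le2\sqrt{d/m},$$

$$\frac1m\sum_i|S_i|\le\frac{4s}\delta,\qquad \Big\|\frac1m\sum_i\Gamma_{S_i}\Gamma_{S_i}^\top\Big\|\le C\Big(\frac sd+\frac\ell m\Big).\tag{16}$$

The first five follow from $s$-sparsity, scalar Chernoff and Gaussian tails, with total failure probability $O(1/p)$. The first bound in (16) is Markov's inequality. The second is matrix Chernoff for $\Gamma_{S_i}\Gamma_{S_i}^\top\mathbf 1\{|S_i|\le k\}$, which has norm at most $2$ and mean at most $(s/p)\Gamma\Gamma^\top\preceq(Bs/d)I$. We work on this event. Our assumptions also give $n_0\le m/4$ and $n_0/m\lessapprox s/d+1/m$.

**Step 1: amplitudes.** We show that

$$a_i-\hat a_i=e_i+r_i,\qquad \operatorname{supp}e_i\subseteq S_i,\quad \|e_i\|_\infty\le22L,\quad \|r_i\|_*\lessapprox\epsilon.\tag{17}$$

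Let $\Delta_i=w_i-(a_i-a_1)$. The vector $a_i-a_1$ is feasible for the linear program, so

$$\|G\Delta_i\|_\infty\le2L,\qquad \|\Delta_i\|_1\le2\|(\Delta_i)_{S_i\cup S_1}\|_1\le4k\|\Delta_i\|_{(k)}.$$

Hence $\|\Delta_i\|^2\le k\|\Delta_i\|_{(k)}^2+\|\Delta_i\|_{(k)}\|\Delta_i\|_1\le5k\|\Delta_i\|_{(k)}^2$, and $\|\Delta_i\|_*\le7\|\Delta_i\|_{(k)}$. Writing $\Delta_i=G\Delta_i-(G-I)\Delta_i$ and using (15) gives $\|\Delta_i\|_{(k)}\le2L+\frac12\|\Delta_i\|_{(k)}$. Therefore $\|\Delta_i\|_*\le28L$.

For each $j$, at least $3m/4$ of the $a_{ij}$ vanish. So at least $m/4$ indices $i$ satisfy $|\Delta_{ij}|\ge|\operatorname{med}_{i'}(a_{i'j}+\Delta_{i'j})|$. Coordinatewise, it follows that

$$|w_i-\operatorname{med}_{i'}w_{i'}-a_i|\le|\Delta_i|+\frac4m\sum_{i'}|\Delta_{i'}|\le10L+z_i,$$

where $z_i=|(G-I)\Delta_i|+\frac4m\sum_{i'}|(G-I)\Delta_{i'}|$. After soft thresholding,

$$|a_{ij}-\hat a_{ij}|\le22L\,\mathbf 1\{j\in S_i\}+(z_{ij}-L)_+.$$

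By (15), $\|z_i\|_{(k)}\lessapprox\epsilon$, so $\|z_i\|_{(k)}\le L$. The vector $(z_i-L)_+$ thus has at most $k$ nonzero entries, and its $*$-norm is at most $2\|z_i\|_{(k)}$. This proves (17).

**Step 2: the pilot.** Bars denote averages over $i$. Enlarge $\{i:j\in S_i\}$ to a set $A_j$ of size $n_0$. Then

$$m(\bar a_j-\hat\alpha_j)=\sum_{i\in A_j}(e_{ij}+r_{ij})+\sum_{i\in A_j\setminus\hat A_j}\hat a_{ij}-\sum_{i\in\hat A_j\setminus A_j}\hat a_{ij}.$$

The last two sums have equally many terms, and $\hat a_{ij}=-r_{ij}$ outside $A_j$. By the choice of $\hat A_j$, each has magnitude at most $\sum_{i\in\hat A_j\setminus A_j}|r_{ij}|$. Consequently,

$$\hat\beta_0-\beta=\bar\xi+\Gamma(\bar e+r_0),\qquad |r_{0j}|\le\frac2m\sum_{i\in A_j\cup\hat A_j}|r_{ij}|.\tag{18}$$

This gives $\|r_0\|_*\lessapprox\epsilon$, hence $\|r_0\|_1\lessapprox\epsilon s$. By Cauchy–Schwarz,

$$\|r_0\|^2\le\frac{8n_0}{m^2}\sum_i\|r_i\|^2\lessapprox\epsilon^2s\Big(\frac sd+\frac1m\Big)\le\epsilon^2\Lambda^2.$$

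So $\|\Gamma r_0\|$ is negligible by (15).

We also have $\|\bar e\|_1\lessapprox s$ and $\|\bar e\|_\infty\lessapprox s/d+1/m$. If $m<d/s$, then (15) gives $\|\Gamma\bar e\|\lessapprox\sqrt{s/m}\le\epsilon\Lambda$, and (18) proves the theorem. Assume from now on that $m\ge d/s$, that is, $m^{-1/2}\le\epsilon$.

**Step 3: interference.** Condition on everything except the $\xi_i^{(3)}$. The argument of $f$ for pair $i$ is $x_i+\Gamma^\top\xi_i^{(3)}$, where

$$x_i-e_i=r_i-\bar e-r_0+(G-I)(e_i+r_i-\bar e-r_0)-\Gamma^\top\bar\xi.$$

Both $\|e_i\|_*$ and $\|\bar e\|_*$ are at most $44L$. The preceding bounds and (15) therefore give $\|x_i-e_i\|_{(k)}\lessapprox\epsilon$.

Let $K_i$ be the union of $S_i$ and the indices of the $k$ largest entries of $|x_i-e_i|$. Outside $K_i$ we have $e_{ij}=0$ and $|x_{ij}|\lessapprox\epsilon$, so $|x_{ij}|\le1$. Taylor's theorem, flatness and Lemma 6 give

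$$|\eta^{(n)}(x_{ij})|\lessapprox\epsilon^{R+1}\le\epsilon/p\qquad(j\notin K_i,\ 0\le n\le R),\tag{19}$$

because $\epsilon^R\le d^{-B}$. On $K_i$ we use $|\eta'|\le C$. Together these give $\|\eta(x_i)-\eta(e_i)\|_1\lessapprox\epsilon s$. Thus

$$\hat b=b+q+N,\qquad b=\frac1m\sum_i\eta(e_i),\quad \|q\|_1\lessapprox\epsilon s,\quad N=\hat b-\mathbb E\hat b.$$

**Step 4: clipping.** We have $\|b\|_\infty\lessapprox n_0/m\lessapprox\Lambda/\sqrt d$. Each $N_j$ is a centered function of $m$ independent standard normal variables, with Lipschitz constant at most

$$\frac{\operatorname{Lip}(f)}{\sqrt m}\le C\Big(\frac1{\sqrt m}+\frac s{\sqrt{pd}}\Big)\le\frac{C\Lambda}{\sqrt d}.\tag{20}$$

Gaussian concentration gives $\|b+N\|_\infty\lessapprox\epsilon^{1/2}\zeta$, hence $\|b+N\|_\infty\le\zeta$, with probability at least $1-\delta/4$. In that case $\operatorname{clip}(\hat b)=b+N+q'$ with $|q'_j|\le\min(|q_j|,2\zeta)$. It follows that $\|q'\|_1\lessapprox\epsilon s$ and $\|q'\|^2\lessapprox\zeta\epsilon s\le\epsilon^{1/2}\Lambda^2$. So $\|\Gamma q'\|$ is negligible by (15), and

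$$\hat\beta-\beta=\bar\xi+\Gamma(\bar e-b)-\Gamma N+\Gamma(r_0-q').\tag{21}$$

It remains to bound the two middle terms.

**Step 5: bias.** For a unit vector $v$, Lemma 6, Cauchy–Schwarz and (16) give

$$\langle v,\Gamma(\bar e-b)\rangle\le\frac{C\psi}m\sum_i\sum_{j\in S_i}|\langle\gamma_j,v\rangle|\le C\psi\sqrt{s\Big(\frac sd+\frac\ell m\Big)}\le\frac{Cs\psi}{\sqrt d}+C\psi\sqrt{\frac{s\ell}m}.$$

The last term is negligible.

**Step 6: variance.** Split $\sum_j\gamma_jf(x_{ij}+\langle\gamma_j,\xi_i^{(3)}\rangle)$ into the sums over $K_i$ and its complement. The covariance of the first sum has trace at most $\|\Gamma_{K_i}\|^2|K_i|\operatorname{Lip}(f)^2\le4k\operatorname{Lip}(f)^2$.

For the second, let $y_n$ have entries $\eta^{(n)}(x_{ij})\mathbf 1\{j\notin K_i\}$. For standard Gaussian $\xi$,

$$\mathbb E\big[\mathrm{He}_n(\langle\gamma_j,\xi\rangle)\mathrm{He}_{n'}(\langle\gamma_l,\xi\rangle)\big]=\mathbf 1\{n=n'\}\,n!\,G_{jl}^n.\tag{22}$$

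By Hermite expansion, the covariance of the second sum has trace

$$\sum_{n\ge1}\frac{y_n^\top G^{\circ(n+1)}y_n}{n!}.$$

For $n\le R$, the numerator is at most $\|y_n\|_1^2\le1$, by (19). Since $R\ge3B$, (10) bounds the remaining terms by

$$2\sum_{n\ge1}\frac{\|y_n\|^2}{n!}=2\sum_{j\notin K_i}\operatorname{Var}f(x_{ij}+g)\le Cp\tau\psi^2.$$

The pairs are conditionally independent. Using (20) and $p\tau/m=s^2/d$,

$$\mathbb E\|\Gamma N\|^2\le C\Big(\frac{k\Lambda^2}d+\frac1m+\frac{s^2\psi^2}d\Big)\le C\mathcal E_m^2.$$

Markov's inequality gives $\|\Gamma N\|\le C\mathcal E_m$ with probability at least $1-\delta/4$. Substituting in (21) and undoing the rescaling proves the theorem. ∎

### A.5 Hidden-Support Lower Bound

*Proof of Theorem 4.* Take $\sigma=1$. It suffices to prove the bound separately for each term of (5). Setting $u_i=0$ leaves a Gaussian location model, whose standard lower bound gives $c\sqrt{d/m}$. We prove the second term.

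**Moment matching.** Define

$$(K,A)=\begin{cases}(\lceil3B\rceil,\ \psi(\tau)),&\tau<1,\\ (\lceil3B\log(e\tau)\rceil,\ \sqrt K/e),&\tau\ge1,\end{cases}\qquad \upsilon=\sum_{n>K}\frac{A^{2n}}{n!}.$$

In the first case, $\upsilon\le e^{A^2}=e/\tau$. In the second, $A^{2n}/n!\le e^{-n}$ for $n>K$, so $\upsilon\le e^{-K}\le1/\tau$. In both cases,

$$\tau\upsilon\le e,\qquad A/K\ge c(B)\psi(\tau).\tag{23}$$

Bernstein's polynomial inequality states that $|Q'(0)|\le(K/A)\sup_{[-A,A]}|Q|$ when $\deg Q\le K$. By Hahn–Banach and Riesz representation, the functional $Q\mapsto Q'(0)$ is given by a signed measure of total variation at most $K/A$. Normalizing it gives a signed measure $\nu$ on $[-A,A]$ of total variation one, with moments

$$M_0=0,\qquad M_1\ge A/K,\qquad M_2=\dots=M_K=0.$$

**The alternatives.** Define $\rho$ by $1-e^{-\rho}=s/p$, so that $s/p\le\rho\le2s/p$. For $\theta\in[-1,1]^p$, each $|\nu|+\theta_j\nu$ is a probability measure. Independently over features and pairs, let $a_j$ be the sum of a Poisson$(\rho)$ number of independent draws from it. Declare $j$ active when that number is positive. The supports then have the required law for every $\theta$.

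Set $u=\Gamma a$ and $\beta_\theta=-\rho M_1\Gamma\theta$. Let $q_\theta>0$ be the density of $Y=\beta_\theta+u+\xi$.

**Fisher information.** The characteristic function of $Y$ is

$$\hat q_\theta(t)=\exp\Big(-\frac{\|t\|^2}2+\mathrm i\langle t,\beta_\theta\rangle+\rho\sum_j\int(e^{\mathrm ix\langle t,\gamma_j\rangle}-1)\,(|\nu|+\theta_j\nu)(dx)\Big).$$

Therefore

$$\partial_{\theta_j}\hat q_\theta(t)=\rho\,\hat q_\theta(t)\int\big(e^{\mathrm ix\langle t,\gamma_j\rangle}-1-\mathrm ix\langle t,\gamma_j\rangle\big)\,\nu(dx).\tag{24}$$

Since $|\hat q_\theta(t)|\le e^{-\|t\|^2/2}$, Fourier inversion shows that $q_\theta$ and its first derivatives in $\theta$ are bounded and continuous. For $v\in\mathbb R^p$, put

$$H_v(y)=\rho\sum_jv_j\int\big(e^{x\langle\gamma_j,y\rangle-x^2/2}-1-x\langle\gamma_j,y\rangle\big)\nu(dx)=\rho\sum_{n>K}\frac{M_n}{n!}\sum_jv_j\mathrm{He}_n(\langle\gamma_j,y\rangle).$$

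Let $\varphi$ be the standard Gaussian density. Comparing Fourier transforms in (24), we see that $\langle v,\nabla_\theta q_\theta\rangle$ is the convolution of $H_v\varphi$ with the law of $\beta_\theta+u$. The score in direction $v$ is thus $\mathbb E[H_v(\xi)\mid Y]$, and it has mean zero. Jensen's inequality, (22) and (10) give

$$\mathbb E\langle v,\nabla_\theta\log q_\theta(Y)\rangle^2\le\rho^2\sum_{n>K}\frac{M_n^2}{n!}\,v^\top G^{\circ n}v\le2\rho^2\upsilon\|v\|^2.\tag{25}$$

**The prior.** Draw $w\sim N(0,I_d)$. Set $\theta_j(w)=\sin\langle\gamma_j,w\rangle$ and $V(w)=\Gamma\theta(w)$. Then

$$\|V(w)\|\le\frac{\sqrt B\,p}{\sqrt d},\qquad \mathbb E\operatorname{div}V(w)=pe^{-1/2},\qquad \Big\|\frac{\partial\theta}{\partial w}\Big\|_F^2\le p.$$

Let $F(w,y_{1:m})=\varphi(w)\prod_iq_{\theta(w)}(y_i)$ be the joint density. Given $w$, the $m$ scores are independent and centered. By (25) and (23),

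$$\mathbb E\|\nabla_w\log F\|^2\le d+2m\rho^2\upsilon p\le d+8d\tau\upsilon\le23d.$$

Given an estimator $\hat\beta$, let $\hat V$ be the projection of $-\hat\beta/(\rho M_1)$ onto the centered ball of radius $\sqrt B\,p/\sqrt d$. For fixed data, $F$ and $\nabla_wF$ have Gaussian decay in $w$. Integration by parts gives

$$\mathbb E\langle\hat V-V,\nabla_w\log F\rangle=\mathbb E\operatorname{div}V=pe^{-1/2}.$$

By Cauchy–Schwarz, $\mathbb E\|\hat V-V\|^2\ge p^2/(63d)$. Also $\|\hat V-V\|^2\le4Bp^2/d$. Hence $\|\hat V-V\|^2\ge p^2/(126d)$ with probability at least $\delta_0=1/(504B)$. On that event,

$$\|\hat\beta-\beta_\theta\|\ge\frac{\rho M_1p}{\sqrt{126d}}\ge c(B)\frac{s\,\psi(\tau)}{\sqrt d}.\tag{26}$$

**Constant probability.** Suppose some estimator has error less than $r$ with probability at least $2/3$, for every target and nuisance. Run it on $J=\lceil18\log(2/\delta_0)\rceil$ blocks of $m$ pairs, which are independent given $w$. Return an estimate lying within $2r$ of more than half of the $J$ estimates, if there is one. By Hoeffding's inequality, the error is at most $3r$ with probability at least $1-\delta_0/2$.

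Apply (26) at sample size $Jm$. It gives $3r\ge c(B)s\psi(J\tau)/\sqrt d$, and (11) completes the proof. ∎

### A.6 Explicit Phase Diagram

*Proof of Corollary 5.* By Theorems 3 and 4, the minimax error has order $\sigma\mathcal E_m$. The squared ratio of the second term of (5) to the first is $(p/d)\tau\psi(\tau)^2$, which increases with $m$. At $m=m_1$ it equals

$$1+\frac{\log\log(ep/d)}{\log(ep/d)}\in[1,2].$$

Since $\tau=m/m_2$, the three phases follow. At $m=xm_1$ with $x\ge1$, the squared ratio is at least $x/\log^2(ex)$ by (11). It is therefore bounded exactly when $m=O(m_1)$.

Next, $|S|\le6s\log d$ except with probability at most $d^{-4}$. If both $S$ and $S'$ obey this bound, (4) gives $\Gamma_{S\cup S'}^\top\Gamma_{S\cup S'}\succeq I/2$, and hence

$$I-P_{S\cup S'}\preceq2(\Gamma_S\Gamma_S^\top+\Gamma_{S'}\Gamma_{S'}^\top).$$

Taking expectations under any self-coupling gives $1-\lambda_*\le4Bs/d+2d^{-4}$. In particular, $\mathcal I_c\succeq I/2$. Theorem 2 with $Z=S$ and the Gaussian location lower bound then give the observed-support rate $\sigma\sqrt{d/m}$.

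Finally, let $s=1$, $p=d^3$ and $m=d^2$, and take $\mathcal J=\lambda_*I$. Then $H(S)\le\log(ep)$, $D=O(d)$ and $1-\lambda=O(1/d)$. The two terms of (8) are $O(\sigma/\sqrt d)$ and $O(\sigma\sqrt{\log d/d})$. Here $\tau=d^{-2}$, so Theorem 4 gives a lower bound of order $\sigma\sqrt{\log d/d}$. ∎
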